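# The Price of Uniform Stability in Non-Euclidean Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform stability certifies the optimal excess risk in Euclidean and $\ell_p$ geometries and, up to logarithms, for VC classes. We show that this fails in general, and we determine the exact worst-case loss. For every $q>2$ we construct a Banach space in which linear losses on the unit ball are learnable at the rate $n^{-1/q}$, as in $\ell_q$, yet every algorithm with optimization error or excess risk $\varepsilon$ has uniform stability $\Omega(\min\{1,1/(n\varepsilon^q)\})$. The same holds for $q=2$ on a convex subset of the $\ell_\infty$-ball. In these problems every rate-optimal algorithm has stability bounded below by a constant, and the best rate that uniform stability can certify is $n^{-1/(q+1)}$: for instance, $n^{-1/3}$ in place of $n^{-1/2}$. Subsampling attains this bound, and is therefore an optimal black-box reduction for general geometries. A polynomial gap can persist even when a uniformly convex regularizer is available.

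## 1 Introduction

We ask whether a learning problem can always be solved at its optimal rate by a uniformly stable algorithm. Let $\ell:\mathcal X\times\mathcal Z\to[-1,1]$ be a loss. An algorithm $\mathcal A$ receives a sample $S=(z_1,\dots,z_n)$ from an unknown distribution $P$. It aims to minimize the population risk $f(x)=\mathbb E_{z\sim P}\,\ell(x;z)$, and it has access to the empirical risk $f_S(x)=\frac1n\sum_i\ell(x;z_i)$. Its worst-case excess risk and optimization error are
$$
\mathcal E_{\rm risk}(\mathcal A)=\sup_P\Big(\mathbb E f(\mathcal A(S))-\inf_{\mathcal X}f\Big),\qquad
\mathcal E_{\rm opt}(\mathcal A)=\sup_S\Big(\mathbb E_{\mathcal A} f_S(\mathcal A(S))-\inf_{\mathcal X}f_S\Big).
$$
The uniform stability $\mathcal E_{\rm stab}(\mathcal A)$ of Bousquet and Elisseeff [BE02] bounds the expected generalization error, so that
$$
\mathcal E_{\rm risk}(\mathcal A)\le \mathcal E_{\rm stab}(\mathcal A)+\mathcal E_{\rm opt}(\mathcal A).\tag{1}
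$$
Minimizing each side over all algorithms gives the *minimax rate* $M_n$ and the *stable rate* $U_n$:
$$
M_n=\inf_{\mathcal A}\mathcal E_{\rm risk}(\mathcal A)\ \le\ U_n=\inf_{\mathcal A}\big(\mathcal E_{\rm stab}(\mathcal A)+\mathcal E_{\rm opt}(\mathcal A)\big).
$$

Shalev-Shwartz, Shamir, Srebro and Sridharan [SSSS10] proved that $M_n\to0$ if and only if $U_n\to0$. Their reduction runs a learner on a small subsample and loses a power of $n$. This loss is avoidable in the standard settings. Attia and Koren [AK22] gave a black-box reduction with the optimal trade-off in Euclidean space, and asked about general norms. Vary, Martínez-Rubio and Rebeschini [VMR24] reached the minimax rate in every $\ell_p$ geometry through uniformly convex regularization. Dagan and Feldman [DF20] removed the loss, up to logarithms, for VC classes. These results lead to the following question.

> *Is there, in every normed space, a reduction to uniformly stable algorithms that attains the minimax rate? If not, how much must be lost?*

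### 1.1 Contributions

We answer the first part negatively and the second part exactly. Our lower bounds use only linear losses, which are $0$-smooth. They apply to all algorithms, including randomized and computationally unbounded ones.

**A polynomial separation.** For each $q\ge2$, Theorem 5 gives one problem, fixed for all $n$, in which empirical risk minimization (ERM) attains the minimax rate $n^{-1/q}$ by uniform convergence. Nevertheless, every algorithm with excess risk $O(n^{-1/q})$ has uniform stability $\Omega(1)$. For $q>2$ the domain is the unit ball of a reflexive Banach space, and the losses are Lipschitz in the same norm. For $q=2$ the domain is a convex subset of the unit ball of the $\ell_\infty$-norm.

**The optimal black-box reduction.** The lower bound matches subsampling along the whole trade-off between stability and accuracy. Among problems with minimax rate $n^{-1/q}$, the worst stable rate is therefore $\Theta(n^{-1/(q+1)})$ (Corollary 6). For classes of Rademacher complexity $O(\sqrt{D/n})$, the worst-case sample complexity of accuracy $\varepsilon$ and stability $\gamma$ is $\Theta(D/(\varepsilon^2\gamma))$ (Corollary 13).

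**The limits of uniform convexity.** A bounded uniformly convex regularizer of order $r$ gives $U_n=O(n^{-1/r})$ [VMR24], which is optimal when $r=q$. For every $r>q>2$, Theorem 7 gives a problem with such a regularizer in which no method achieves a stable rate of order $n^{-1/q}$.

| Problem | Minimax rate | Lower bound on $U_n$ | Upper bound on $U_n$ |
|---|---|---|---|
| Euclidean ball | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ [BE02, AK22] |
| $\ell_q$-ball, $q>2$ | $n^{-1/q}$ | $n^{-1/q}$ | $n^{-1/q}$ [VMR24] |
| Regularizer of order $r>q>2$ | $n^{-1/q}$ | $n^{-1/(q+1-\frac qr)}$ (Theorem 7) | $n^{-1/(q+1-\frac{q-1}{r-1})}$ (Remark 8) |
| General geometry, $q\ge2$ | $n^{-1/q}$ | $n^{-1/(q+1)}$ (Corollary 6) | $n^{-1/(q+1)}$ (Proposition 4) |

*Table 1: Dimension-free rates, up to constants. The last two rows are worst cases over the stated class of problems.*

### 1.2 Related work

Uniform stability has been established for regularized ERM [BE02], for gradient methods [HRS16], and for the reductions of [AK22, VMR24]. The optimality of these reductions is derived from the inequality $U_n\ge M_n$, following Chen, Jin and Yu [CJY18]. That argument cannot separate the two rates. The direct lower bound of [DF20] does not separate them either, since it is matched by their algorithm up to logarithms.

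Another line of work determines how large the generalization error of a $\gamma$-stable algorithm can be [FV19, BKZ20, LL20, NN26, Dew26]. Our question is whether an accurate and stable algorithm exists at all. Averaged notions of stability, which bagging provides in considerable generality [SBW24], are not subject to our lower bounds.

In online convex optimization, uniformly convex regularization is nearly optimal in every geometry [SST11]. Sridharan [Sri12] transferred this to statistical learning in spaces where Rademacher type and martingale type agree. Our examples lie outside that class. In particular, they do not rule out the reduction sought in [AK22] for norms that admit a bounded *strongly* convex regularizer.

Our construction borrows from coarse geometry. Willett [Wil11] proved that graphs of large girth and minimum degree at least three fail Yu's property A; see also the duality proof in [BN21]. Arzhantseva, Guentner and Špakula [AGŠ12] used $\mathbb Z/2$-homology covers to obtain such graphs that embed coarsely in Hilbert space. We use the same covers, and Lemma 10 is a form of the large-girth obstruction. We add two ingredients. The first is an encoding of the vertices as datasets. The second is a proof that test functions of small Rademacher complexity already detect the obstruction.

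The norm in Lemma 16 is a tree version of the interpolation spaces of Pisier and Xu [PX87]. Outward drift in a tree also underlies the recent proof that nontrivial Markov type implies superreflexivity [OAI26], which we do not use.

**Notation and terminology.** The $\sigma_i$ are independent uniform signs, $\mathbf 1_a$ is a coordinate vector, and $q^*=q/(q-1)$. The space $c_0$ of null sequences carries the norm $\|\cdot\|_\infty$. Constants such as $C_q$ and $C_\beta$ depend only on their subscripts and may change from line to line. To avoid questions of measurability, data distributions are finitely supported.

## 2 Preliminaries

### 2.1 Rademacher complexity and uniform convexity

**Definition 1 (Linear problem).** Let $X$ be a separable Banach space and $\mathcal X$ a closed convex subset of its unit ball. In the *linear problem* on $\mathcal X$, the set $\mathcal Z$ is the unit ball of $X^*$ and $\ell(x;z)=\langle z,x\rangle$. Its Rademacher complexity is
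$$
\mathrm{Rad}_n=\sup_{z_1,\dots,z_n\in\mathcal Z}\ \mathbb E\sup_{x\in\mathcal X}\Big|\frac1n\sum_{i=1}^n\sigma_i\langle z_i,x\rangle\Big|.
$$

By symmetrization, every algorithm for a linear problem satisfies $\mathcal E_{\rm risk}\le2\,\mathrm{Rad}_n+\mathcal E_{\rm opt}$. In particular, $M_n\le2\,\mathrm{Rad}_n$.

We say that a seminorm has property $(\mathrm T_\alpha)$ with constant $C$ if, for all $n$ and all vectors $b_1,\dots,b_n$,
$$
\mathbb E\Big\|\sum_{i=1}^n\sigma_ib_i\Big\|^2\le C^2n^{2\alpha}\sum_{i=1}^n\|b_i\|^2.
$$
The property is preserved, with the same constant, by composition with linear maps and by $\ell_2$- and $L_2$-sums. Euclidean seminorms have $(\mathrm T_0)$ with constant $1$. For $q\ge2$ the space $\ell_{q^*}$ has Rademacher type $q^*$, so by Hölder's inequality it has $(\mathrm T_{1/2-1/q})$.

**Definition 2 (Uniform convexity).** A function $\psi$ on $\mathcal X$ is $(\mu,r)$-*uniformly convex* if, for all $x,x'\in\mathcal X$ and $t\in[0,1]$,
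$$
\psi(tx+(1-t)x')\le t\psi(x)+(1-t)\psi(x')-t(1-t)\frac\mu r\|x-x'\|^r.
$$

### 2.2 Algorithmic stability

**Definition 3 (Uniform stability).** For a possibly randomized algorithm with outputs in $\mathcal X$, let
$$
\mathcal E_{\rm stab}(\mathcal A)=\sup_{S,S'}\ \sup_{z\in\mathcal Z}\big|\mathbb E_{\mathcal A}\,\ell(\mathcal A(S);z)-\mathbb E_{\mathcal A}\,\ell(\mathcal A(S');z)\big|,
$$
where $S,S'\in\mathcal Z^n$ differ in at most one position.

The expectation is inside the absolute value, so our lower bounds also cover the stronger variants of the definition. We always have $\mathcal E_{\rm stab}\le2$. Changing $N$ positions changes the expected loss at any $z$ by at most $N\mathcal E_{\rm stab}$.

## 3 Stability after subsampling

The following reduction is the one of [SSSS10], with the dependence on its parameters made explicit.

**Proposition 4 (Black-box stability by subsampling).** *Consider any problem with $|\ell|\le1$, and let $\mathcal B$ be an algorithm for samples of size $k$. Let $\mathcal A$ run $\mathcal B$ on $k$ points drawn uniformly from $S$ with replacement. Then*
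$$
\mathcal E_{\rm opt}(\mathcal A)\le\mathcal E_{\rm risk}(\mathcal B),\qquad \mathcal E_{\rm stab}(\mathcal A)\le\frac kn\,\mathcal E_{\rm stab}(\mathcal B)\le\frac{2k}n.
$$
*In particular, if $M_n=O(n^{-1/q})$, then every optimization error $\varepsilon\in(0,1]$ is attained with stability $O(\min\{1,1/(n\varepsilon^q)\})$, and $U_n=O(n^{-1/(q+1)})$.*

The proof is in Appendix B.1. At $\varepsilon=n^{-1/q}$ this reduction gives only constant stability, whereas regularization in $\ell_q$ gives stability $O(n^{-1/q})$.

### 3.1 Lower bound on the uniform stability

Our main result shows that subsampling cannot be improved in general.

**Theorem 5 (Subsampling is optimal).** *For every $q\in[2,\infty)$ there is a linear problem with the following properties for all $n\ge1$.*

1. *$\mathrm{Rad}_n\le C_qn^{-1/q}$.*
2. *If $0<\varepsilon\le10^{-3}$ and $\min\{\mathcal E_{\rm opt}(\mathcal A),\mathcal E_{\rm risk}(\mathcal A)\}\le\varepsilon$, then*
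$$
\mathcal E_{\rm stab}(\mathcal A)\ge\frac1{28}\min\Big\{1,\ \frac1{n\,(10^3\varepsilon)^q}\Big\}.
$$

*For $q>2$, the domain $\mathcal X$ is the unit ball of a separable reflexive Banach space. For $q=2$, it is a closed convex subset of the unit ball of $c_0$.*

Section 4 describes the construction, and Appendices B.2 and B.3 complete the proof. Each problem is a sum of finite-dimensional blocks, and sample size $n$ uses only the first $n$ of them. For fixed $n$, the theorem therefore holds in some $\mathbb R^d$ with the same constants.

**Corollary 6 (The price of uniform stability).** *In the problems of Theorem 5,*
$$
M_n=\Theta_q(n^{-1/q}),\qquad U_n=\Theta_q(n^{-1/(q+1)}).
$$
*Moreover, every algorithm satisfies $\mathcal E_{\rm stab}+\mathcal E_{\rm risk}\ge10^{-3}n^{-1/(q+1)}$.*

The proof is in Appendix B.4. In these problems ERM is a single linear minimization, and it is statistically optimal. By Theorem 5, any algorithm whose error is within a constant factor of optimal has stability $\Omega(1)$, so every generalization bound based on its uniform stability is vacuous. In particular, the guarantee of [VMR24] has no analogue for arbitrary normed spaces.

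### 3.2 Lower bound under uniform convexity

The gap does not require the absence of uniformly convex regularizers.

**Theorem 7.** *Let $2<q<r<\infty$. There is a linear problem in $c_0$ with $\mathrm{Rad}_n\le C_qn^{-1/q}$ for all $n$, and a $(c_q,r)$-uniformly convex function $\psi:\mathcal X\to[0,2]$ with $c_q>0$, such that the following holds. If $0<\varepsilon\le10^{-3}$ and $\min\{\mathcal E_{\rm opt}(\mathcal A),\mathcal E_{\rm risk}(\mathcal A)\}\le\varepsilon$, then*
$$
\mathcal E_{\rm stab}(\mathcal A)\ge\frac1{28\,n}\min\{n,(10^3\varepsilon)^{-q}\}^{1-1/r}.
$$
*Consequently, $U_n\ge10^{-3}n^{-1/(q+1-q/r)}$.*

The proof is in Appendix B.5. It shrinks the test coordinates of the construction until a regularizer of order $r$ exists.

**Remark 8.** Consider any linear problem with $\mathrm{Rad}_n=O(n^{-1/q})$ and a bounded uniformly convex regularizer $\psi$ of order $r\ge q$. Let $\mathcal B$ minimize $f_S+\varepsilon\psi$ on $k=\lceil\varepsilon^{-q}\rceil$ points. Its excess risk is $O(\varepsilon)$ by symmetrization, and its stability is $O((k\varepsilon)^{-1/(r-1)})$ by [VMR24, Lemma 5]. Proposition 4 then gives $U_n=O(n^{-1/(q+1-\frac{q-1}{r-1})})$. This exponent agrees with that of Theorem 7 as $r\to q$ and as $r\to\infty$. We do not close the gap in between.

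## 4 Construction of the hard geometry

We encode the vertices of a locally tree-like graph as datasets of size $m$, so that adjacent vertices give neighboring datasets. An accurate algorithm must answer the dataset of $v$ with a mixture of vertices close to $v$. Seen from any of those vertices, at least two of the three edges at $v$ point away. On a finite graph, this imbalance forces the answer to jump across some edge.

### 4.1 Vertices as datasets

Fix integers $R\ge m\ge1$. Let $G$ be a finite connected $3$-regular graph of girth greater than $4R+3$, which exists by [ES63]. Every ball of radius $2R+1$ in $G$ induces a tree.

Let $E$ be the edge set of $G$. For $v\subseteq E$, let $\partial v$ be the set of vertices of odd degree in $v$. We write $+$ for symmetric difference. Fix a vertex $o$ and put
$$
V=\{v\subseteq E:\ \partial v=\{o\}+\{\pi(v)\}\text{ for some vertex }\pi(v)\},\qquad
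\Gamma=\{(v,e):\ v\in V,\ e\in E,\ e\ni\pi(v)\}.
$$
If $(v,e)\in\Gamma$, then $v+e\in V$, and $\pi(v+e)$ is the other endpoint of $e$. Thus $\Gamma$ is the set of directed edges, or *arcs*, of a $3$-regular graph on $V$. This graph is the $\mathbb Z/2$-homology cover of $G$.

For $u,v\in V$ we have $\partial(u+v)=\{\pi(u)\}+\{\pi(v)\}$. A nonempty acyclic edge set with at most two odd vertices is a path. Hence:

> **(P)** If $u+v$ contains no cycle, and in particular if $|u+v|\le2R$, then $u+v$ is a possibly empty path in $G$ from $\pi(u)$ to $\pi(v)$.

Given a coloring $E=E_1\sqcup\dots\sqcup E_m$, we encode $v$ by the $m$ symbols $v_i=v\cap E_i$. The encodings of $v$ and $v+e$ differ in exactly one symbol. Define the similarity
$$
s(u,v)=\tfrac1m\,\#\{i:u_i=v_i\}.
$$

**Lemma 9 (Distant vertices have distant encodings).** *There is a coloring for which $|u+v|\ge m$ implies $s(u,v)<15/16$.*

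The proof, in Appendix C.1, uses a random coloring. We fix such a coloring.

Let $\kappa:\{0,1,2,\dots\}\to[0,1]$ be a *cutoff*, meaning that $\kappa(j)\ge3/4$ for $j<m$. Let $I=\{(i,v_i):i\le m,\ v\in V\}$. To each $u\in V$ we associate $w_u\in\mathbb R^I$ and $y_u\in\mathbb R^\Gamma$ by
$$
w_u=m^{-1/q}\sum_{i=1}^m\mathbf 1_{(i,u_i)},\qquad y_u(v,e)=\mathbb 1[e\notin u+v]\ \kappa(|u+v|).\tag{2}
$$
We call $\mathbb R^I\times\mathbb R^\Gamma$, with the points $(w_u,y_u)$, the $m$-th *block*. Training examples will read coordinates of $w$, and test examples will read coordinates of $y$. Note that $\|w_u\|_q=1$. The entry $y_u(v,e)$ records whether the arc $(v,e)$ is near $u$ and points away from it.

**Lemma 10 (No slowly varying selection).** *For each $v\in V$, let $p_v\in\mathbb R^V$ satisfy $\|p_v\|_1\le1$. Suppose that*
$$
\frac1{|V|}\sum_{v}\sum_up_v(u)\,s(u,v)\ge1-\frac1{224}.
$$
*Then some arc $(v,e)$ satisfies $\sum_u\big(p_v(u)-p_{v+e}(u)\big)\,y_u(v,e)\ge\frac1{12}$.*

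The proof is in Appendix C.2.

### 4.2 The test coordinates are easy to learn

Test examples can also occur as training data, so we must show that they do not spoil the statistical rate. For $q=2$ a sharp cutoff suffices.

**Lemma 11.** *If $\kappa(j)=\mathbb 1[j<m]$, then $\{y_u:u\in V\}\subseteq\{0,1\}^\Gamma$ has VC dimension at most $8$.*

The proof is in Appendix C.3. For $q=2$, then, the $w$-part lies in a Euclidean ball and the $y$-part lies in the convex hull of a VC class. Stability is essentially free in each of these two settings, and the lower bound comes from coupling them.

To obtain the unit ball of a Banach space, we must control a whole dual ball of test examples. For this we use an exponential cutoff.

**Lemma 12 (A norm for the test examples).** *Let $\beta\in(0,1/2)$, $\rho=1-\frac1{4m}$ and $\kappa(j)=\rho^j$. If $R$ is large enough in terms of $m$ and $\beta$, there is a norm $\|\cdot\|_\circ$ on $\mathbb R^\Gamma$ such that*

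1. *$\|\mathbf 1_a\|_\circ\le3$ for all $a\in\Gamma$;*
2. *$|\langle b,y_u\rangle|\le C_\beta\|b\|_\circ$ for all $b\in\mathbb R^\Gamma$ and $u\in V$;*
3. *$\|\cdot\|_\circ$ has $(\mathrm T_{2\beta})$ with constant $C_\beta$.*

This $\kappa$ is a cutoff by Bernoulli's inequality, and the constants do not depend on $m$. The proof, in Appendix C.4, has two parts. A sparse vector $b$ sees only tree-like pieces of the graph, and we measure it with a norm defined on the infinite tree. An arbitrary vector can be measured in a Euclidean norm, at the cost of a factor of order $\sqrt m$. A weight that grows slowly with the support size joins the two regimes.

## 5 Classification with linear predictors

Consider examples with features $\phi$ in the unit ball of $\ell_1$ and labels $\tau\in\{\pm1\}$, and predictors with $\|x\|_\infty\le1$. The hinge loss $(1-\tau\langle\phi,x\rangle)_+$ then equals $1-\tau\langle\phi,x\rangle$. Hinge-loss classification over a convex class is therefore a linear problem, up to an additive constant.

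For a binary class of VC dimension $D$, accuracy $\varepsilon$ and stability $\gamma$ can be achieved with $\widetilde O(D/(\varepsilon\gamma)+D/\varepsilon^2)$ examples [DF20]. This improvement over subsampling does not extend to proper learning of real-valued classes of the same Rademacher complexity.

**Corollary 13.** *For every integer $D\ge1$ there is a linear problem in $c_0$ with $\mathrm{Rad}_n\le C\sqrt{D/n}$ for all $n$, and with the following property. For all $\varepsilon\in(0,10^{-3}]$ and $\gamma\in(0,1]$, the least sample size at which some algorithm has $\mathcal E_{\rm risk}\le\varepsilon$ and $\mathcal E_{\rm stab}\le\gamma$ is $\Theta\big(D/(\varepsilon^2\gamma)\big)$.*

The proof is in Appendix D. At $\gamma=\varepsilon$, the sample complexity is $D/\varepsilon^3$ in place of $D/\varepsilon^2$.

## 6 Conclusion

Uniform stability characterizes learnability, but it does not characterize the learning rate. In the worst case it turns $n^{-1/q}$ into exactly $n^{-1/(q+1)}$, and this already happens for linear losses that satisfy uniform convergence. Any reduction that improves on subsampling must use geometric information beyond the statistical rate.

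Three questions remain open. The first is whether the case $q=2$ can be realized on the unit ball of a Banach space. The second is the exact exponent for finite $r>q$. The third is whether a polynomial gap can occur in dimension polynomial in $n$; our blocks have at least doubly exponential dimension.

## A Supporting lemmata

For $v\in V$ and $w\in\mathbb R^I$, put
$$
g_v(w)=m^{1/q-1}\sum_{i=1}^mw(i,v_i).
$$
Then $g_v(w_u)=s(u,v)$, and $|g_v(w)|\le\|w\|_q$ by Hölder's inequality.

**Lemma 14 (From algorithms to selections).** *Consider a linear problem with a linear map $x\mapsto(w,y)\in\mathbb R^I\times\mathbb R^\Gamma$ whose coordinates are functionals of norm at most $1$. Suppose that every $w_v$ is attained on $\mathcal X$. Let $\varepsilon\le10^{-3}m^{-1/q}$. Assume that $\mathcal E_{\rm risk}(\mathcal A)\le\varepsilon$, or that $\mathcal E_{\rm opt}(\mathcal A)\le\varepsilon$ and $m\le n$. Then there are points $x^v\in\mathcal X$ whose images $(w^v,y^v)$ satisfy*
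$$
g_v(w^v)\ge1-\frac1{500},\qquad\|y^v-y^{v+e}\|_\infty\le\frac nm\,\mathcal E_{\rm stab}(\mathcal A)\qquad\text{for all }(v,e)\in\Gamma.
$$

*Proof.* Let $z_{v,i}\in\mathcal Z$ be the functional $x\mapsto-w(i,v_i)$, and let $P_v$ be uniform on $z_{v,1},\dots,z_{v,m}$. The corresponding risk is $f_v(x)=-m^{-1/q}g_v(w)$, and $\inf f_v\le-m^{-1/q}$. Moreover, $z_{v,i}=z_{v+e,i}$ unless $i$ is the color of $e$.

In the first case, draw $i_1,\dots,i_n$ independently and uniformly from $\{1,\dots,m\}$. Put $S_v=(z_{v,i_1},\dots,z_{v,i_n})$, which has law $P_v^n$.

In the second case, let $S_v$ contain $\lfloor n/m\rfloor$ copies of each $z_{v,i}$, in positions that depend only on $i$, and pad it with the zero functional. Then $f_{S_v}$ is a multiple of $f_v$, with a factor in $[1/2,1]$.

In both cases let $x^v=\mathbb E\,\mathcal A(S_v)$, which lies in the closed convex set $\mathcal X$. By linearity, $f_v(x^v)\le-m^{-1/q}+2\varepsilon$. This gives the first claim. The samples $S_v$ and $S_{v+e}$ differ in at most $n/m$ positions in expectation, and every coordinate of $y$ belongs to $\mathcal Z$. This gives the second claim. ∎

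The next lemma adapts the classical tensor representation of the kernel $\rho^{|u+v|}$.

**Lemma 15 (Euclidean representation).** *Let $\kappa(j)=\rho^j$ with $\rho=1-\frac1{4m}$, and put $\Lambda=(1-\rho^2)^{-1/2}\le2\sqrt m$. There are vectors $\xi_u$ and $\varphi_a$ in a Euclidean space with $\|\xi_u\|_2=1$, $\|\varphi_a\|_2=\Lambda$ and $y_u(a)=\langle\varphi_a,\xi_u\rangle$ for all $u\in V$ and $a\in\Gamma$.*

*Proof.* Take unit vectors $\zeta_0,\zeta_1\in\mathbb R^2$ with inner product $\rho$. The dual basis vectors $\zeta_0^*,\zeta_1^*$ have norm $\Lambda$. Put $\xi_u=\bigotimes_{e\in E}\zeta_{\mathbb 1[e\in u]}$. Obtain $\varphi_{(v,e)}$ from $\xi_v$ by replacing the factor at $e$ with $\zeta^*_{\mathbb 1[e\in v]}$. The inner product $\langle\varphi_{(v,e)},\xi_u\rangle$ vanishes if $e\in u+v$, and it equals $\rho^{|u+v|}$ otherwise. ∎

Let $\mathbb T$ be the infinite $3$-regular tree. A *half-tree* is a component of $\mathbb T$ with one edge removed. Let $\mathcal F$ be the space of real functions on the vertices of $\mathbb T$ that change value across only finitely many edges.

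**Lemma 16 (A norm on the tree).** *For $\beta\in(0,1/2)$ there is a norm $\|\cdot\|_{\mathbb T}$ on $\mathcal F$ that is invariant under the automorphisms of $\mathbb T$ and has the following properties. Indicators of half-trees have norm at most $2$. Every $h\in\mathcal F$ satisfies $\|h\|_\infty\le C_\beta\|h\|_{\mathbb T}$. Property $(\mathrm T_\beta)$ holds with constant $C_\beta$.*

*Proof.* Let $\mathrm{var}(h)=\sum_{\{t,t'\}}|h(t)-h(t')|$, where the sum is over edges, and let $\|h\|_{BV}=\|h\|_\infty+\mathrm{var}(h)$. For $j\in\mathbb Z$ put $L_j(h)=\max\{\|h\|_\infty,2^{-j}\|h\|_{BV}\}$. Define
$$
\|h\|_{\mathbb T}=\inf\Big\{\Big(\sum_{j\in\mathbb Z}4^{\beta j}L_j(h^j)^2\Big)^{1/2}:\ h=\sum_jh^j\text{, a finite sum in }\mathcal F\Big\}.
$$
This is an invariant seminorm. The indicator of a half-tree has $L_0=2$. Since $\|h^j\|_\infty\le\min\{1,2^j\}L_j(h^j)$, the Cauchy–Schwarz inequality gives $\|h\|_\infty\le C_\beta\|h\|_{\mathbb T}$.

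To prove $(\mathrm T_\beta)$, fix $n$ and put
$$
\nu=\lceil\log_2\sqrt n\rceil,\qquad\nu'=\lceil\nu/\beta\rceil,\qquad\lambda=2\sqrt{\nu'+2}.
$$
First consider a single level $j$ and functions $h_1,\dots,h_n$ with $\sum_iL_j(h_i)^2=1$. Then $\sum_i\|h_i\|_\infty\le\sqrt n$ and $\sum_i\|h_i\|_{BV}\le2^j\sqrt n$. Split $h=\sum_i\sigma_ih_i$ as $h'+h''$, where $h'$ is $h$ clipped to $[-\lambda,\lambda]$. Each part is the composition of $h$ with a $1$-Lipschitz function vanishing at $0$. Hence
$$
L_{j+\nu}(h')\le\lambda,\qquad\|h''\|_\infty\le\sqrt n.
$$

By Hoeffding's inequality, $\mathbb P(|h(t)|>\lambda)\le2\exp(-\lambda^2/2)$ at each vertex $t$. The increment of $h''$ across an edge $\{t,t'\}$ vanishes unless $|h|>\lambda$ at an endpoint, and it is always at most $\sum_i|h_i(t)-h_i(t')|$. Similarly, at a fixed vertex $t_0$ we have $|h''(t_0)|\le\mathbb 1[|h(t_0)|>\lambda]\sum_i|h_i(t_0)|$. Since $\|h''\|_{BV}\le|h''(t_0)|+2\,\mathrm{var}(h'')$, Minkowski's inequality gives
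$$
\big(\mathbb E\|h''\|_{BV}^2\big)^{1/2}\le4\exp(-\lambda^2/4)\sum_i\|h_i\|_{BV}\le2^{j-\nu'}\sqrt n.
$$
Therefore $(\mathbb E L_{j-\nu'}(h'')^2)^{1/2}\le2\sqrt n\le2\cdot2^{\beta\nu'}$.

Now take arbitrary decompositions $h_i=\sum_jh_i^j$. After scaling, apply this splitting to $\sum_i\sigma_ih_i^j$ for each $j$. Place the first part at level $j+\nu$ and the second at level $j-\nu'$. The triangle inequality yields
$$
\Big(\mathbb E\Big\|\sum_i\sigma_ih_i\Big\|_{\mathbb T}^2\Big)^{1/2}\le(2^{\beta\nu}\lambda+2)\Big(\sum_{i,j}4^{\beta j}L_j(h_i^j)^2\Big)^{1/2}.
$$
We have $2^{\beta\nu}\le2n^{\beta/2}$ and $\lambda\le C_\beta n^{\beta/2}$. Taking the infimum over the decompositions finishes the proof. ∎

## B Proofs for results in Section 3

### B.1 Proof of Proposition 4

The subsample is an i.i.d. sample from the empirical distribution of $S$, whose population risk is $f_S$. This gives the first inequality. For neighboring $S$ and $S'$, use the same random indices. The two subsamples then differ in at most $k/n$ positions in expectation, which gives the second. For the last claims, take $k$ of order $\varepsilon^{-q}$, and then take $\varepsilon=n^{-1/(q+1)}$. ∎

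### B.2 Proof of Theorem 5 for $q=2$

**The problem.** For each $m\ge1$, form the $m$-th block with $R=m$ and $\kappa(j)=\mathbb 1[j<m]$. Place the blocks on disjoint sets of coordinates of $c_0$. Let $x_{m,u}$ equal $(w_u,y_u)$ in block $m$ and zero elsewhere, and put
$$
\mathcal X=\Big\{\sum_{m,u}p(m,u)\,x_{m,u}:\ p\ge0,\ \sum_{m,u}p(m,u)\le1\Big\}.\tag{3}
$$
This is a convex subset of the unit ball of $c_0$. It is closed, because the admissible $p$ form a compact set under pointwise convergence and each coordinate depends on finitely many entries of $p$.

**Rademacher complexity.** The expectation in Definition 1 is convex and continuous in each $z_i\in\ell_1$. We may therefore assume that each $z_i$ is a coordinate functional, absorbing its sign into $\sigma_i$. We treat the $w$- and $y$-coordinates separately.

On $\mathcal X$, the $w$-part of all blocks together has $\ell_q$-norm at most $1$. If the $w$-coordinate $j$ occurs $n_j$ times, these coordinates contribute at most
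$$
\frac1n\Big(\sum_jn_j^{q^*/2}\Big)^{1/q^*}\le n^{-1/q},\tag{4}
$$
by the inequalities of Hölder and Jensen. This bound is valid for every $q\ge2$.

The $y$-parts of all the $x_{m,u}$ form a Boolean class. A set shattered by this class lies in a single block, so the VC dimension is at most $8$ by Lemma 11. A Boolean class of VC dimension $D$ has Rademacher complexity at most $C\sqrt{D/n}$ [Ver18, Section 8.3]. Thus $\mathrm{Rad}_n\le Cn^{-1/2}$.

**Stability.** Choose
$$
m=\min\{n,\lfloor(10^3\varepsilon)^{-q}\rfloor\}\ \ge\ \tfrac12\min\{n,(10^3\varepsilon)^{-q}\},\tag{5}
$$
and apply Lemma 14 to block $m$. By (3), $(w^v,y^v)=\sum_up_v(u)(w_u,y_u)$ with $\|p_v\|_1\le1$. Furthermore,
$$
\sum_up_v(u)s(u,v)=g_v(w^v)\ge1-\tfrac1{500}.
$$
Lemma 10 gives an arc with $\|y^v-y^{v+e}\|_\infty\ge1/12$. Hence $\mathcal E_{\rm stab}\ge m/(12n)$, and (5) completes the proof. ∎

### B.3 Proof of Theorem 5 for $q>2$

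**The space.** Let $2\beta=\frac12-\frac1q$. For each $m$, form the block of Lemma 12, and let $\|\cdot\|_Y$ be the dual norm of $\|\cdot\|_\circ$. By that lemma,
$$
\|y\|_\infty\le3\|y\|_Y,\qquad\|y_u\|_Y\le C_\beta.
$$
Let $X_m$ be $\mathbb R^I\times\mathbb R^\Gamma$ with unit ball
$$
B_m=\operatorname{conv}\big(K_m\cup\{\pm(w_u,y_u):u\in V\}\big),\qquad K_m=\{(w,y):\|w\|_q\le\tfrac12,\ \|y\|_Y\le\tfrac13\}.
$$
Let $X$ be the $\ell_2$-sum of the spaces $X_m$, and let $\mathcal X$ be its unit ball. The space $X$ is separable and reflexive. Every coordinate functional has norm at most $1$.

**Rademacher complexity.** We have $K_m\subseteq B_m\subseteq C_qK_m$. The norm of $X_m^*$ is therefore equivalent, uniformly in $m$, to the $\ell_2$-sum of $\|\cdot\|_{q^*}$ and $\|\cdot\|_\circ$. Both have $(\mathrm T_{1/2-1/q})$ with constant $C_q$, so $X^*$ has it too. For $z_1,\dots,z_n$ in the dual ball, this gives $\mathbb E\|\sum_i\sigma_iz_i\|\le C_qn^{1-1/q}$. Thus $\mathrm{Rad}_n\le C_qn^{-1/q}$.

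**Stability.** Choose $m$ as in (5) and apply Lemma 14. Since $(w^v,y^v)\in B_m$, we can write
$$
(w^v,y^v)=\sum_up_v(u)(w_u,y_u)+t_v(\bar w^v,\bar y^v),
$$
with $t_v\ge0$, $\|p_v\|_1+t_v\le1$ and $(\bar w^v,\bar y^v)\in K_m$. As $|g_v(\bar w^v)|\le1/2$, we have
$$
1-\tfrac1{500}\le g_v(w^v)\le1-\tfrac{t_v}2.
$$
Hence $t_v\le1/250$, and
$$
\sum_up_v(u)s(u,v)\ge g_v(w^v)-\tfrac{t_v}2\ge1-\tfrac1{250}.
$$
Lemma 10 applies. Since $\|\bar y^v\|_\infty\le1$ for every $v$, the arc it provides satisfies
$$
\|y^v-y^{v+e}\|_\infty\ge\tfrac1{12}-\tfrac2{250}\ge\tfrac1{14}.
$$
Thus $\mathcal E_{\rm stab}\ge m/(14n)$, and (5) completes the proof. ∎

### B.4 Proof of Corollary 6

The upper bounds follow from $M_n\le2\,\mathrm{Rad}_n$ and Proposition 4.

Apply Theorem 5 with $\varepsilon=10^{-3}n^{-1/(q+1)}$. Either $\mathcal E_{\rm risk}>\varepsilon$ or $\mathcal E_{\rm stab}\ge n^{-1/(q+1)}/28$. This proves the last claim and, by (1), the lower bound on $U_n$.

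Finally, suppose that $\mathcal E_{\rm risk}\le\varepsilon\le10^{-3}$. In this case Lemma 14 does not require $m\le n$. The proofs above, with $m=\lfloor(10^3\varepsilon)^{-q}\rfloor$, give $m/(14n)\le\mathcal E_{\rm stab}\le2$. Hence $\varepsilon\ge10^{-3}(56n)^{-1/q}$, which is the lower bound on $M_n$. ∎

### B.5 Proof of Theorem 7

Use the blocks of Appendix B.3, and put $\eta_m=m^{-1/r}$. Define $\mathcal X\subseteq c_0$ by (3), now with $x_{m,u}=(w_u,\eta_my_u)$.

**Rademacher complexity.** As before, it suffices to consider coordinate functionals, and (4) handles the $w$-coordinates. Let $b_m=\sum\sigma_i\mathbf 1_{a_i}$, where the sum is over the examples that read a $y$-coordinate $a_i$ of block $m$. By Lemma 12, the $y$-coordinates contribute at most
$$
\frac{C_\beta}n\Big(\sum_m\mathbb E\|b_m\|_\circ^2\Big)^{1/2}\le C_\beta\,n^{2\beta-1/2}=C_qn^{-1/q}.
$$

**The regularizer.** With the vectors of Lemma 15 for block $m$, put
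$$
|y|_m=\min\{\|\xi\|_2:\ y(a)=\eta_m\langle\varphi_a,\xi\rangle\text{ for all }a\in\Gamma\}.
$$
This is a Euclidean norm on the subspace where it is finite. It satisfies $|\eta_my_u|_m\le1$ and $\|y\|_\infty\le2\sqrt m\,\eta_m|y|_m$.

For $x\in\mathcal X$, let $w$ be its whole $w$-part and $y^{(m)}$ its $y$-part in block $m$. Define
$$
\psi(x)=\|w\|_q^q+\sum_m|y^{(m)}|_m^2\ \in[0,2].
$$
Write $\Delta w$ and $\Delta y^{(m)}$ for the parts of $x-x'$. The scalar function $|\cdot|^q$ is uniformly convex of order $q$, so for some $c_q>0$,
$$
t\psi(x)+(1-t)\psi(x')-\psi(tx+(1-t)x')\ge t(1-t)\Big(c_q\|\Delta w\|_q^q+\sum_m|\Delta y^{(m)}|_m^2\Big).
$$
On $\mathcal X$ we have $\|\Delta w\|_\infty\le1$ and $\|\Delta y^{(m)}\|_\infty\le\eta_m$. Therefore
$$
\|\Delta w\|_\infty^r\le\|\Delta w\|_q^q,\qquad
\|\Delta y^{(m)}\|_\infty^r\le\eta_m^{r-2}\cdot4m\eta_m^2\,|\Delta y^{(m)}|_m^2=4|\Delta y^{(m)}|_m^2.
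$$
This proves uniform convexity of order $r$ with respect to $\|\cdot\|_\infty$.

**Stability.** The argument of Appendix B.2 now gives an arc with $\|y^v-y^{v+e}\|_\infty\ge\eta_m/12$. Hence $\mathcal E_{\rm stab}\ge m^{1-1/r}/(12n)$, and (5) gives the stated bound.

For the last claim, put $\theta=1/(q+1-q/r)$ and $\varepsilon=10^{-3}n^{-\theta}$. Then $(10^3\varepsilon)^{-q}=n^{q\theta}\le n$. So either $\mathcal E_{\rm opt}>\varepsilon$, or
$$
\mathcal E_{\rm stab}\ge\tfrac1{28}\,n^{q\theta(1-1/r)-1}=\tfrac1{28}\,n^{-\theta}.\qquad∎
$$

## C Proofs for results in Section 4

### C.1 Proof of Lemma 9

We use the symmetric Lovász local lemma [AS16, Chapter 5]. It states that finitely many events can be avoided simultaneously if each has probability at most $p$, each is mutually independent of all but at most $N$ of the others, and $\mathrm e\,p(N+1)\le1$.

Color the edges independently and uniformly with $m$ colors. Call a path with $m$ edges *bad* if it uses at most $m/16$ colors. A union bound over sets of colors shows that a given path is bad with probability at most $2^m16^{-m}$. Each edge lies on at most $m2^{m-1}$ paths with $m$ edges. Each such path therefore shares an edge with at most $m^22^{m-1}$ of them, including itself. Since
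$$
\mathrm e\cdot8^{-m}\cdot m^22^{m-1}\le\mathrm e/8<1,
$$
there is a coloring with no bad path.

If $s(u,v)\ge15/16$, then $u+v$ uses at most $m/16$ colors. It therefore contains no path with $m$ edges. Since the girth exceeds $m$, it contains no cycle. By (P) it is a path, and so $|u+v|<m$. ∎

### C.2 Proof of Lemma 10

Define the divergence
$$
\delta_u(v)=\sum_{e\ni\pi(v)}\big(y_u(v,e)-y_u(v+e,e)\big).
$$
By (2), the term of $e$ equals $\kappa(|u+v|)$ if $e\notin u+v$, and it equals $-\kappa(|u+v|-1)$ if $e\in u+v$. In particular, $|\delta_u(v)|\le3$.

If $|u+v|<m$, then by (P) the set $u+v$ is a path ending at $\pi(v)$. It contains at most one of the three edges at $\pi(v)$, so
$$
\delta_u(v)\ge2\cdot\tfrac34-1=\tfrac12.
$$

Put $\theta_v=1-\sum_{u:|u+v|<m}\max\{p_v(u),0\}$. The entries of $p_v$ not counted in this sum have total absolute value at most $\theta_v$. Each of them is negative or has $|u+v|\ge m$. By Lemma 9 and the bounds on $\delta_u(v)$,
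$$
\sum_up_v(u)s(u,v)\le1-\frac{\theta_v}{16},\qquad
\sum_up_v(u)\delta_u(v)\ge\frac{1-\theta_v}2-3\theta_v.
$$
By the first inequality and the hypothesis, the average of $\theta_v$ over $v$ is at most $1/14$. The second inequality then gives $\sum_{v,u}p_v(u)\delta_u(v)\ge|V|/4$.

The map $(v,e)\mapsto(v+e,e)$ is a bijection of the finite set $\Gamma$. Reindexing by it,
$$
\sum_{(v,e)\in\Gamma}\ \sum_u\big(p_v(u)-p_{v+e}(u)\big)y_u(v,e)=\sum_{v,u}p_v(u)\delta_u(v)\ge\frac{|V|}4.
$$
There are $3|V|$ arcs, so one of them contributes at least $1/12$. ∎

### C.3 Proof of Lemma 11

Balls in a tree have VC dimension at most $2$. Indeed, let $t$ be the median of three vertices $t_1,t_2,t_3$, and let $t_1$ be the one closest to $t$. From any center, the path to $t_2$ or the path to $t_3$ passes through $t$. So every ball containing $t_2$ and $t_3$ contains $t_1$.

Suppose that nine arcs are shattered, and choose $u_0$ with $y_{u_0}=1$ on all of them. Let $\mathcal T$ be the ball of radius $2m$ around $\pi(u_0)$ in $G$, which is a tree. For each of the nine arcs $(v,e)$, both the path $u_0+v$ and the edge $e$ lie in $\mathcal T$.

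If $y_u$ is nonzero on one of the arcs, then $|u+u_0|<2m$, so $u+u_0$ is also a path in $\mathcal T$. Hence, for each of the nine arcs, $u+v$ is the path in $\mathcal T$ from $\pi(u)$ to $\pi(v)$. For such $u$, we have $y_u(v,e)=1$ exactly when two conditions hold:

- $\pi(u)$ and $\pi(v)$ are on the same side of $e$ in $\mathcal T$;
- $\pi(u)$ and $\pi(v)$ are at distance less than $m$ in $\mathcal T$.

Nine edges cut $\mathcal T$ into at most $10$ components, so the first condition produces at most $10$ patterns on the nine arcs. By the Sauer–Shelah lemma, the second produces at most $1+9+36=46$. There are thus at most $460<2^9-1$ nonzero patterns, a contradiction. ∎

### C.4 Proof of Lemma 12

Let $\Lambda$ and $\varphi_a$ be as in Lemma 15. Put $J=\lceil\beta^{-1}\log_2\Lambda\rceil$, and choose $R\ge m$ so that
$$
2^{3J/2}\rho^R\le1.\tag{6}
$$
The numbers $\Lambda$ and $J$ depend only on $m$ and $\beta$, so $R$ can be chosen before $G$. Define a Euclidean norm on $\mathbb R^\Gamma$ by
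$$
|b|^2=\|b\|_2^2+\Lambda^{-2}\Big\|\sum_ab_a\varphi_a\Big\|_2^2.
$$
It satisfies
$$
|\mathbf 1_a|^2=2,\qquad|\langle b,y_u\rangle|\le\Lambda|b|.\tag{7}
$$

**Step 1: local sets.** Call a nonempty set $Q\subseteq\Gamma$ *local* if $|v+v'|\le2R$ for all $(v,e),(v',e')\in Q$. Let $\mathcal T(Q)\subseteq G$ be the union of all these paths $v+v'$ and edges $e$.

Fix $(v_0,e_0)\in Q$. Since $v+v'\subseteq(v+v_0)\cup(v'+v_0)$, the graph $\mathcal T(Q)$ is connected and lies within distance $2R+1$ of $\pi(v_0)$. It is therefore a tree, and we embed it in $\mathbb T$. For $a=(v,e)\in Q$, let $\chi_a$ be the indicator of the half-tree that is cut off by $e$ and contains $\pi(v)$. Put
$$
\|b\|_Q=\Big\|\sum_{a\in Q}b_a\chi_a\Big\|_{\mathbb T}.
$$
Two embeddings of a finite tree in $\mathbb T$ differ by an automorphism, so this seminorm does not depend on the embedding. In particular, if $Q\subseteq Q'$ are local and $b$ vanishes on $Q'\setminus Q$, then $\|b\|_Q=\|b\|_{Q'}$.

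**Step 2: norms for sparse vectors.** Let $\omega\subseteq E$ contain each edge independently with probability $1-\rho$. Partition any set $T\subseteq\Gamma$ into *classes*, placing $(v,e)$ and $(v',e')$ in the same class when $v\cap\omega=v'\cap\omega$. For $b$ supported in $T$, define
$$
N_T(b)^2=|b|^2+\mathbb E_\omega\sum_{Q\text{ a local class of }T}\|b\|_Q^2.
$$
These norms have four properties.

(a) $N_{\{a\}}(\mathbf 1_a)^2\le2+4$. This follows from (7) and Lemma 16.

(b) $N_T$ has $(\mathrm T_\beta)$ with constant $C_\beta$. Indeed, it is an $L_2$-sum of seminorms with this property.

(c) If $b$ is supported in $T\subseteq T'$, then $N_{T'}(b)\le N_T(b)$. To see this, note that a local class of $T'$ either misses $T$ or meets it in a local class of $T$. In the first case it contributes zero. In the second case the two classes contribute equally, by Step 1. Distinct classes of $T'$ give distinct classes of $T$.

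(d) If $|T|\le2^J$, then $|\langle b,y_u\rangle|\le C_\beta N_T(b)$ for every $u\in V$.

To prove (d), let $Q_u=\{(v,e)\in T:v\cap\omega=u\cap\omega\}$, which is a class or is empty. An arc $(v,e)\in T$ belongs to $Q_u$ with probability $\rho^{|u+v|}$. Hence
$$
\langle b,y_u\rangle=\mathbb E_\omega\sum_{(v,e)\in Q_u}b_{(v,e)}\,\mathbb 1[e\notin u+v].\tag{8}
$$
Call $\omega$ *good* if $|u+v|\le R$ for all $(v,e)\in Q_u$. The complementary event has probability at most $|T|\rho^R$. By (6), its contribution to (8) has absolute value at most
$$
|T|\rho^R\|b\|_1\le|T|^{3/2}\rho^R\|b\|_2\le\|b\|_2.
$$

If $\omega$ is good and $Q_u$ is nonempty, then $Q_u$ is local. The paths $u+v$ and the edges $e$, for $(v,e)\in Q_u$, form a tree that contains both $\mathcal T(Q_u)$ and $\pi(u)$. Embedding this tree in $\mathbb T$, we have $\chi_{(v,e)}(\pi(u))=\mathbb 1[e\notin u+v]$. The sum in (8) is thus a value of the function $\sum_{a\in Q_u}b_a\chi_a$. By Lemma 16, its absolute value is at most $C_\beta\|b\|_{Q_u}$. Taking expectations and applying the Cauchy–Schwarz inequality proves (d).

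**Step 3: levels of sparsity.** For $0\le j\le J$, define
$$
\|b\|_{(j)}=\inf\Big\{\sum_lN_{T_l}(b_l):\ b=\sum_lb_l,\ \operatorname{supp}b_l\subseteq T_l,\ |T_l|\le2^j\Big\},
$$
where the sums are finite. For $j>J$, put $\|b\|_{(j)}=|b|$. Then $|b|\le\|b\|_{(j)}$ for every $j\ge0$. We claim that, with $\nu=\lceil\log_2n\rceil$,
$$
\mathbb E\Big\|\sum_{i=1}^n\sigma_ib_i\Big\|_{(j+\nu)}^2\le C_\beta^2\,n^{2\beta}\sum_{i=1}^n\|b_i\|_{(j)}^2.\tag{9}
$$

If $j+\nu>J$, this holds because $|\cdot|$ is Euclidean. Otherwise, discard the zero vectors and take admissible decompositions $b_i=\sum_lb_{il}$ into nonzero terms. Put $c_i=\sum_lN_{T_{il}}(b_{il})$. Independently of the signs, choose for each $i$ an index $l$ with probability $N_{T_{il}}(b_{il})/c_i$, and set
$$
\tilde b_i=\frac{c_i\,b_{il}}{N_{T_{il}}(b_{il})},\qquad\text{so that}\qquad\mathbb E\tilde b_i=b_i.
$$
The union $T$ of the chosen sets $T_{il}$ has at most $2^{j+\nu}$ elements. By (c), $N_T(\tilde b_i)\le c_i$. By (b),
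$$
\mathbb E_\sigma\Big\|\sum_i\sigma_i\tilde b_i\Big\|_{(j+\nu)}^2\le\mathbb E_\sigma N_T\Big(\sum_i\sigma_i\tilde b_i\Big)^2\le C_\beta^2\,n^{2\beta}\sum_ic_i^2.
$$
Jensen's inequality over the random indices, followed by the infimum over the decompositions, gives (9).

**Step 4: the norm.** Define
$$
\|b\|_\circ=\inf\Big\{\Big(\sum_{j\ge0}4^{\beta j}\|b^j\|_{(j)}^2\Big)^{1/2}:\ b=\sum_jb^j\text{, a finite sum}\Big\}.
$$
By the Cauchy–Schwarz inequality, $|b|\le C_\beta\|b\|_\circ$, so this is a norm. The first claim of the lemma follows from (a), by placing $\mathbf 1_a$ at level $0$.

For the second claim, take any decomposition $b=\sum_jb^j$. Using (d) for $j\le J$ and (7) for $j>J$,
$$
|\langle b,y_u\rangle|\le C_\beta\sum_{j\le J}\|b^j\|_{(j)}+\Lambda\sum_{j>J}\|b^j\|_{(j)}
\le C_\beta\big(1+\Lambda2^{-\beta J}\big)\Big(\sum_j4^{\beta j}\|b^j\|_{(j)}^2\Big)^{1/2}.
$$
By the choice of $J$, we have $\Lambda2^{-\beta J}\le1$.

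For the third claim, take decompositions $b_i=\sum_jb_i^j$, and place $\sum_i\sigma_ib_i^j$ at level $j+\nu$. By (9),
$$
\mathbb E\Big\|\sum_i\sigma_ib_i\Big\|_\circ^2\le4^{\beta\nu}\,C_\beta^2\,n^{2\beta}\sum_{i,j}4^{\beta j}\|b_i^j\|_{(j)}^2.
$$
Since $4^{\beta\nu}\le(2n)^{2\beta}$, taking the infimum over the decompositions gives $(\mathrm T_{2\beta})$. ∎

## D Proof of Corollary 13

Let $\mathcal X$ be the domain of Appendix B.2, and consider the product $\mathcal X^D$ on $D$ disjoint copies of the coordinates. As before, it suffices to bound the Rademacher complexity for coordinate functionals. If $n_j$ of them fall in copy $j$, the complexity is at most $\frac Cn\sum_j\sqrt{n_j}\le C\sqrt{D/n}$.

**Upper bound.** Run an $\varepsilon/2$-approximate ERM on $k=O(D/\varepsilon^2)$ points drawn from $S$ without replacement. These points are an i.i.d. sample from $P$, so the excess risk is at most $\varepsilon$. The stability is at most $2k/n$, so $n=\lceil2k/\gamma\rceil$ suffices.

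**Lower bound.** Let $m=\lfloor(10^3\varepsilon)^{-2}\rfloor$, and work in block $m$ of each copy. For $\mathbf v=(v^1,\dots,v^D)\in V^D$, let $P_{\mathbf v}$ choose a uniform copy $j$ and then an example from $P_{v^j}$ in that copy, with $P_v$ as in the proof of Lemma 14. Let $(w^{\mathbf v,j},y^{\mathbf v,j})$ be block $m$ of copy $j$ of the mean output under $P_{\mathbf v}^n$. The bound on the excess risk gives
$$
\frac1D\sum_{j=1}^Dg_{v^j}(w^{\mathbf v,j})\ge1-\varepsilon\sqrt m\ge1-10^{-3}.
$$
Hence, for uniformly random $\mathbf v$, some $j$ satisfies $\mathbb E\,g_{v^j}(w^{\mathbf v,j})\ge1-10^{-3}$.

For this $j$, let $(w^v,y^v)$ be the conditional mean of $(w^{\mathbf v,j},y^{\mathbf v,j})$ given $v^j=v$. By (3) and Lemma 10, some arc has $\|y^v-y^{v+e}\|_\infty\ge1/12$. On the other hand, if we use the same random copies and indices, replacing $v^j=v$ by $v+e$ changes $n/(Dm)$ examples in expectation. Therefore $\gamma n/(Dm)\ge1/12$, which gives $n=\Omega(D/(\varepsilon^2\gamma))$. ∎
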